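\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Logarithmic edge-removal rates for steering opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nugent, Gomes and Wolfram gave a condition under which scalar opinions with a smoothed bounded confidence interaction can be brought to a chosen consensus by controlling edge weights. It requires edges to be removed at a rate at least linear in the population size $N$. We show that a rate logarithmic in the initial degrees is enough. This holds in any dimension and for any Lipschitz interaction function with values in $[0,1]$ that is positive at zero, provided the initial opinions are linked by steps shorter than the first root of this function and the target is interior to their convex hull. In the worst case neither the logarithm nor its constant can be lowered.

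When the opinions of a large population follow a fixed, compactly supported distribution with the same two properties, a rate independent of $N$ works for every initial network. If in addition all degrees are below a small multiple of $N$, the edge-removing control is not needed at all. Finally, for linked scalar opinions with a unique minimum and maximum, we determine the reachable targets to first order in the inverse removal rate.
\end{abstract}

\textbf{A controller who acts only on social ties has limited time, because existing ties keep moving opinions while they are being weakened. We ask how quickly ties must be weakened to keep a target opinion within reach. The answer depends on the company that individuals have: a lone extremist with many ties is expensive to hold in place, whereas a large like-minded group can be held by connecting its members to each other.}

\section{Introduction}

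In the averaging models of DeGroot \cite{degroot} and of Hegselmann and Krause \cite{hk}, and in their extensions to general interaction functions \cite{mt}, the convex hull of the opinions can only shrink. A control that changes who listens to whom therefore faces two irreversible failures. The target may leave the hull, or the population may split into parts too far apart to interact.

Nugent, Gomes and Wolfram \cite{ngw} introduced a model in which each edge weight has its own control and responds to it at finite speed. Their main result, Theorem 3.1 of \cite{ngw}, concerns scalar opinions and interaction functions equal to one near the origin. It states that, if consecutive opinions are close enough to interact, any target strictly between the extreme opinions is reachable once the rate $\cS$ of edge removal exceeds an explicit threshold. This threshold is at least linear in $N$, even for sparse networks, and it diverges when any individual with a neighbour starts close to the target. The authors report a simulation in which the threshold is about $1200$ although $\cS=1$ succeeds. We know of no later improvement; a recent review of the area is \cite{egn}.

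Several neighbouring problems have been studied. Pouradier Duteil and Piccoli \cite{pp} control one mass per individual and, for positive interaction functions and sufficiently strong controls, bring the barycentre arbitrarily close to any interior point of the hull. For their model they leave open which targets are reachable with a given control strength. Ji and Egerstedt \cite{je} and Li, Motsch and Weber \cite{lmw} enforce consensus by modifying the dynamics so that connectivity is preserved, without prescribing the limit. Miller and Su \cite{ms} take the interaction kernel itself as the control and prove existence and approximation results for optimal kernels.

This paper works in the model of \cite{ngw}. Theorem \ref{thm:main} replaces the linear threshold by one that is logarithmic in the degrees, with a constant that is optimal in the worst case. It covers general interaction functions and vector opinions, and its control switches off in finite time. For large populations drawn from a fixed distribution, Corollary \ref{cor:large} removes the dependence on $N$ and, on sparse networks, the need for edge removal.

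We take from \cite{ngw} the plan of first suppressing the initial network while bounding the distance travelled, and of fixing the exact limit by a topological argument. Writing the target as a barycentre with positive masses follows \cite{pp}, and protecting connectivity with an energy on edges follows \cite{je}. The main additional ingredient is the use of the normalisation by degree. It caps the speed of a highly connected individual, and it allows new edges to drown out old ones that have not been removed.

Section \ref{sec:model} sets out the model. Section \ref{sec:control} proves the lower and upper bounds on $\cS$, Section \ref{sec:large} treats large populations, and Section \ref{sec:reach} describes the reachable targets for scalar opinions. Open questions are collected in Section \ref{sec:conclusion}, and two lemmas are proved in the Appendix.

\section{Model Formulation}\label{sec:model}

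Individuals $i\in\Lambda=\{1,\dots,N\}$ hold opinions $x_i\in\R^d$. Individual $i$ gives weight $w_{ij}\in[0,1]$ to individual $j$, with $w_{ii}\equiv1$, and has degree $k_i=\sum_jw_{ij}$. For an interaction function $\phi$, write $\Psi(z)=\phi(|z|)z$ and $\psi(r)=r\phi(r)$. The state $(x,w)$ evolves by
\begin{equation}\label{eq:model}
\frac{dx_i}{dt}=\frac1{k_i}\sum_{j=1}^Nw_{ij}\Psi(x_j-x_i),\qquad
\frac{dw_{ij}}{dt}=
\begin{cases}
0&\text{if }u_{ij}=0,\\
s^+(\ell^+-w_{ij})&\text{if }u_{ij}=u^+,\\
-\cS w_{ij}&\text{if }u_{ij}=u^-,
\end{cases}
\quad(i\ne j).
\end{equation}
Here $s^+,\cS>0$ and $\ell^+\in(0,1]$, and a control is a measurable choice of the values $u_{ij}(t)\in\{0,u^+,u^-\}$. For $d=1$ this is the system in Theorem 3.1 of \cite{ngw}. Under any control,
\begin{equation}\label{eq:weights}
w_{ij}(0)e^{-\max\{\cS,s^+\}t}\le w_{ij}(t)\le w_{ij}(0)+s^+t,\qquad
w_{ij}(t)\ge\min\{w_{ij}(0),\ell^+\}e^{-\cS t}.
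\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass:phi}
The function $\phi:[0,\infty)\to[0,1]$ is Lipschitz and $\phi(0)>0$.
\end{assumption}

Then $\Psi$ is Lipschitz on bounded sets and $|\Psi(z)|\le|z|$, so solutions are unique and global. Let $r^*$ be the first root of $\phi$, with $r^*=\infty$ if there is none. A function given only on $[0,2]$, as in \cite{ngw}, is extended by a constant. Let $D(t)$ be the diameter of the opinions and put
\[
M=\max_{0\le r\le D(0)}\psi(r)\le D(0).
\]

\begin{definition}
A profile $y=(y_1,\dots,y_p)\in(\R^d)^p$ is connected if the graph joining $a$ and $b$ whenever $|y_a-y_b|<r^*$ is connected. It is admissible for a target $x^*$ if it is connected and $x^*$ lies in the interior of its convex hull.
\end{definition}

For $d=1$ this means that $y$ is an $r^*$-chain with $x^*$ strictly between its extremes, as required in \cite{ngw}. Opinions lying in a proper affine subspace stay there, and can be treated by lowering $d$. We use two standard descriptions of an interior point $x^*$ of the hull. The first is that every unit vector $\xi$ has $\xi\cdot(y_a-x^*)>0$ for some $a$. The second is that the $y_a$ affinely span $\R^d$ and $x^*=\sum_a\lambda_ay_a$ for strictly positive $\lambda_a$ with sum one.

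\begin{definition}
A state can be steered to $x^*$ if some piecewise constant control, with finitely many switching times and equal to zero after a time $T$, gives $\max_i|x_i(t)-x^*|\le Ce^{-\gamma t}$ with $\gamma>0$. By steering bounds we mean upper bounds on $T$, $C$, $1/\gamma$ and the number of switching times.
\end{definition}

For $G\subseteq\Lambda$, let $H_G(t)$ be the convex hull of the opinions in $G$ and $D_G(t)$ its diameter. We need a perturbed form of the usual contraction estimates (compare \cite{mt}).

\begin{proposition}\label{prop:basic}
Suppose that $\dot x_i=\sum_{j\in G}a_{ij}(t)(x_j-x_i)+e_i(t)$ for $i\in G$, where $a_{ij}\ge0$ and $|e_i(t)|\le e(t)$.
\begin{enumerate}[label=\alph*)]
\item For $i\in G$ we have $\dist(x_i(t),H_G(0))\le\int_0^te$.
\item Suppose also that $a_{ij}=\pi_j\phi(|x_j-x_i|)$ for a fixed probability vector $\pi$ on $G$. Then $\sum_j\pi_jx_j$ has speed at most $e$, and $\dot D_G\le-cD_G+2e$ at almost every time at which $\phi\ge c$ on $[0,D_G]$.
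\end{enumerate}
\end{proposition}

\begin{proof}
A maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of any function attaining it. For a unit vector $\xi$, the derivative of $\max_{i\in G}\xi\cdot x_i$ is therefore at most $e$. Integrating and taking the supremum over $\xi$ gives a).

The first claim in b) holds because $\Psi$ is odd. For the second, suppose $|x_i-x_{i'}|=D_G>0$ and let $\xi=(x_i-x_{i'})/D_G$. Then $\xi\cdot(x_j-x_i)\le0\le\xi\cdot(x_j-x_{i'})$ for $j\in G$, so
\[
\xi\cdot(\dot x_i-\dot x_{i'})\le c\sum_j\pi_j\,\xi\cdot\big((x_j-x_i)-(x_j-x_{i'})\big)+2e=-cD_G+2e.
\]
On the set where $D_G=0$, its derivative vanishes almost everywhere.
\end{proof}

Taking $G=\Lambda$ shows that the hulls $H_\Lambda(t)$ are nested. Hence $|\dot x_i|\le M$, and any consensus lies in $H_\Lambda(t)$ for all $t$.

\section{Model Analysis}

The function $\phi$ and the creation parameters $s^+,\ell^+$ are fixed from now on, and all constants may depend on them. We never require $s^+$ to be large.

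\subsection{Controllability}\label{sec:control}

We start with two examples that limit what any theorem can achieve. In the first the target leaves the hull, and in the second the population splits.

\begin{proposition}\label{prop:lower}
Let $d=1$ and $\theta\in(0,1)$.
\begin{enumerate}[label=\alph*)]
\item Choose $r_0\in(0,r^*)$ with $\psi(r_0)=\max_{[0,r_0]}\psi$. Place $m\ge1$ individuals at $0$ and $N-m\ge m$ at $r_0$, with all weights equal to $1$. There is $\delta_0>0$, independent of $N$ and $m$, such that for $0<\delta<\delta_0$ and $\cS\le\theta M\log(N/m)/\delta$ no control gives consensus at $x^*=\delta$.
\item Suppose $r^*<\infty$ and $\phi=0$ on $[r^*,\infty)$, and let $r_0$ maximise $\psi$. Fix $n\ge2$. Place individuals $a$ and $b$ at $\mp(r^*/2-\delta)$, and $n-1$ others at distance $r_0$ behind each of them, away from the origin. Let $a$ and $b$ give weight $1$ to those behind them, and let all other off-diagonal weights be $0$. For all small $\delta>0$ and $\cS\le\theta M\log n/\delta$, no control gives consensus.
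\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $M=\psi(r_0)$. In a) put $n=N/m\ge2$. Choose $A\ge1/\theta$ so large that $\theta':=1-2^{1-\theta A}/\log2>\theta$, and set
\[
\cS_1=\frac{\theta M\log n}{\delta},\qquad T=\frac{A\delta}{M},\qquad h(t)=\frac{(n-1)e^{-\cS_1t}}{1+(n-1)e^{-\cS_1t}}.
\]
Since $(n-1)e^{-\cS_1T}\le n^{1-\theta A}\le2^{1-\theta A}$,
\begin{equation}\label{eq:h}
\int_0^Th\,dt=\frac1{\cS_1}\log\frac{n}{1+(n-1)e^{-\cS_1T}}\ge\frac{\theta'\delta}{\theta M}.
\end{equation}
For small $\delta$ we have $\cS_1\ge s^+$, so $w_{ij}(t)\ge w_{ij}(0)e^{-\cS_1t}$ by \eqref{eq:weights}. Nobody moves more than $A\delta$ before time $T$. Pairs that start at distance $r_0$ thus keep their order and satisfy $|\Psi(x_j-x_i)|\ge M'$ on $[0,T]$, where $M'=M-O(\delta)$ does not depend on $N$ or $m$.

In a), every term in the velocity of a lowest individual is non-negative. Its total weight $W$ on the upper cluster is at least $(N-m)e^{-\cS_1t}$, so its velocity is at least $M'W/(m+W)\ge M'h$. By \eqref{eq:h}, the lowest opinion at time $T$ is at least $M'\theta'\delta/(M\theta)$, which exceeds $\delta$ when $\delta$ is small.

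In b), individual $b$ gives total weight $W\ge(n-1)e^{-\cS_1t}$ to those behind it, and total weight $Z\le ns^+T$ to the opposite half. Hence
\[
\dot x_b\ge\frac{M'W-MZ}{1+W+Z}\ge M'h-2Mns^+T.
\]
By time $T$ it has moved outwards by at least $M'\theta'\delta/(M\theta)-O(\delta^2)>\delta$, and so has $a$. The two halves are then more than $r^*$ apart. While this holds they do not interact, so Proposition \ref{prop:basic}a) keeps each inside its own hull. The separation is therefore permanent.
\end{proof}

For the positive results we first study networks that are almost empty, in a sense that scales with the population. Suppose $\Lambda$ is partitioned into groups $G_1,\dots,G_p$, each with at least $m\ge1$ members. Write $g(i)$ for the index of the group of $i$, and fix subsets $C_a\subseteq G_a$ with $|C_a|=m$.

\begin{definition}
A state is $\eps$-near $y\in(\R^d)^p$ if $|x_i-y_{g(i)}|\le\eps$ and $k_i-1\le\eps m$ for all $i\in\Lambda$.
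\end{definition}

The next lemma adds a layer of edges that dominates the existing network, yet is light enough to be dominated by a later layer. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:install}
Let $P$ be a $p\times p$ row-stochastic matrix, let $0<\eta\le\ell^+/2$, and suppose $k_i(0)-1\le\eta^2m$ for all $i$. For $i\in G_a$ and $j\in C_b\setminus\{i\}$, set $u_{ij}=u^+$ until the time $t_{ab}$ given by $\ell^+(1-e^{-s^+t_{ab}})=\eta P_{ab}$. Otherwise set $u_{ij}=0$.

Then the control vanishes after $\tau=2\eta/(s^+\ell^+)$, and $k_i-1\le2\eta m$ at all times. Put $\nu=\eta m/(1+\eta m)\ge\eta/2$. In the time variable $\sigma=\nu(t-\tau)\ge0$,
\begin{equation}\label{eq:slow}
\frac{dx_i}{d\sigma}=\sum_{b=1}^p\frac{P_{g(i)b}}{m}\sum_{j\in C_b}\Psi(x_j-x_i)+e_i,\qquad|e_i|\le4\eta D,
\end{equation}
where $D$ is the current diameter.
\end{lemma}

We call this control \emph{installing $P$ at level $\eta$}. Opinions move by at most $D(0)\tau$ before $\sigma=0$.

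\begin{proposition}\label{prop:near}
Let $Y\subset(\R^d)^p$ be a compact set of profiles admissible for $x^*$. There is $\eps>0$ such that every state $\eps$-near a point of $Y$ can be steered to $x^*$ using only the values $0$ and $u^+$. Both $\eps$ and the steering bounds depend on $Y$ and $x^*$, but not on $N$, $m$, the partition or the state.
\end{proposition}

\begin{proof}
Call a profile $y$ \emph{good}, with tolerance $\eps$, if the conclusion holds for $Y=\{y\}$. We show that admissible profiles of small diameter are good, and then work backwards to general ones.

\textbf{Step 1:} Let $y$ be admissible with $\diam y<R<r^*$, and put $c=\min_{[0,R]}\phi>0$. The $y_b$ affinely span $\R^d$ and $x^*$ is a strictly positive convex combination of them. So on a small closed ball $B$ of radius $\rho$ about $x^*$ there is an affine map $z\mapsto\lambda(z)$ into the probability vectors with $\sum_b\lambda_b(z)y_b=z$.

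Choose $\eta\le\min\{\ell^+/2,c/16\}$ so small that $\diam y+2\eta^2\le R$ and
\begin{equation}\label{eq:eta}
\eta^2+R\tau+8\eta R/c\le\rho.
\end{equation}
Given a state $\eta^2$-near $y$ and a point $z\in B$, install $P_{ab}=\lambda_b(z)$ at level $\eta$. Apply Proposition \ref{prop:basic}b) to \eqref{eq:slow} with $G=\Lambda$, taking $\pi_j=\lambda_b(z)/m$ on $C_b$ and $\pi_j=0$ outside these sets. This gives $dD/d\sigma\le-(c-8\eta)D$, so $D\le Re^{-c\sigma/2}$. The nested hulls shrink to a point $F(z)$, and
\begin{equation}\label{eq:exp}
\max_i|x_i-F(z)|\le Re^{-c\eta(t-\tau)/4}\qquad(t\ge\tau).
\end{equation}
The times $t_{ab}$ are continuous in $z$, hence so is $x(t)$ for each fixed $t$. As \eqref{eq:exp} is uniform in $z$, the map $F$ is continuous.

The mean $\sum_j\pi_jx_j$ starts within $\eta^2$ of $z$ and converges to $F(z)$. It moves by at most $R\tau$ before $\sigma=0$, and by at most $\int_0^\infty4\eta D\,d\sigma\le8\eta R/c$ afterwards. By \eqref{eq:eta}, the map $z\mapsto x^*+z-F(z)$ sends $B$ into itself. Brouwer's theorem gives a fixed point, at which $F(z)=x^*$. Thus $y$ is good.

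\textbf{Step 2:} A \emph{move} replaces one point $y_a$ by $y_a+\theta(y_b-y_a)$, where $b\neq a$, $|y_b-y_a|<r^*$ and $0\le\theta<1$. Suppose a move takes $y$ to a profile $y'$ that is good with tolerance $\eps'$. We claim that $y$ is good.

Let $z(\sigma)$ be the profile that starts at $y$, obeys $dz_a/d\sigma=\Psi(y_b-z_a)$, and has all other points fixed. As $\phi$ is bounded below by a positive constant on $[0,|y_b-y_a|]$, we have $z(\sigma_1)=y'$ for some finite $\sigma_1$. Put $R=\diam y+2$, and let $L$ be a Lipschitz constant of $\Psi$ on the ball of radius $R$.

Let $P$ be the identity matrix with row $a$ replaced by row $b$. Install it at level $\eta$ from a state $\eta^2$-near $y$. By \eqref{eq:slow}, the error $E=\max_i|x_i-z_{g(i)}|$ satisfies
\[
E(\sigma)\le\eta^2+R\tau+\int_0^\sigma(2LE+4\eta R),\qquad\text{so}\qquad E(\sigma_1)\le(\eta^2+R\tau+4\eta R\sigma_1)e^{2L\sigma_1}.
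\]
Fix $\eta\le\min\{\ell^+,\eps'\}/2$ so small that the last bound is at most $\eps'$. At $\sigma_1$, that is at a time $t\le\tau+2\sigma_1/\eta$, the state is $\eps'$-near $y'$. None of these choices depends on $N$ or $m$, which proves the claim.

\textbf{Step 3:} By Lemma \ref{lem:moves} in Appendix \ref{app}, finitely many moves take any admissible profile to one covered by Step 1. Hence every $y\in Y$ is good, with some tolerance $\eps_y$. Cover $Y$ by finitely many sets $\{y':\max_a|y'_a-y_a|<\eps_y/2\}$, and let $\eps$ be the least of the corresponding numbers $\eps_y/2$. A state $\eps$-near a point of $Y$ is then $\eps_y$-near one of these finitely many $y$.
\end{proof}

It remains to pass from an arbitrary network to an almost empty one. For a group $G$, write $k_i^G=\sum_{j\in G}w_{ij}(0)$ and define
\begin{equation}\label{eq:Delta}
n_G=\max_{i\in G}\frac{k_i(0)}{k_i^G},\qquad
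q_G=\frac{(\cS+s^+)\max_{i\in G}k_i(0)}{s^+\ell^+|G|},\qquad
\Delta_G=\frac M\cS\min\big\{\log n_G,\ 1+\log(1+q_G)\big\}.
\end{equation}

\begin{lemma}\label{lem:travel}
Fix a partition of $\Lambda$ and a time $T_1>0$. Apply $u^-$ at all times to edges between different groups. Within each group, until time $T_1$, apply $u^+$ to edges with $w_{ij}(0)<\ell^+$ and $0$ to the others. After $T_1$ apply $u^-$ to all edges. Then for each group $G$, each $i\in G$ and all $t\ge0$,
\[
\dist(x_i(t),H_G(0))\le\Delta_G+MNe^{-\cS T_1}/\cS.
\]
\end{lemma}

\begin{proof}
We use Proposition \ref{prop:basic}a), with $e_i$ the contribution of individuals outside $G$. Their total weight is $B_ie^{-\cS t}$, where $B_i=k_i(0)-k_i^G$. Writing $W_i(t)=\sum_{j\in G}w_{ij}(t)$, we have
\[
|e_i(t)|\le M\frac{B_ie^{-\cS t}}{W_i(t)+B_ie^{-\cS t}}.
\]
For $t\le T_1$, both $W_i(t)\ge k_i^G$ and $W_i(t)\ge\ell^+|G|(1-e^{-s^+t})$ hold. The first gives $B_i/W_i\le n_G-1$. Since $1-e^{-r}\ge r/(1+r)$, the second gives $B_i/W_i\le q_G$ when $1/\cS\le t\le T_1$. Now use
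\begin{equation}\label{eq:log}
\int_0^\infty\frac{qe^{-\cS t}}{1+qe^{-\cS t}}\,dt=\frac{\log(1+q)}{\cS},
\end{equation}
together with $|e_i|\le M$ on $[0,1/\cS]$ in the second case. This shows $\int_0^{T_1}\max_{i\in G}|e_i|\le\Delta_G$. After $T_1$ we use $W_i\ge1$, which gives $|e_i|\le MNe^{-\cS t}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge1$, let $\phi$ satisfy Assumption \ref{ass:phi}, let $x(0)$ be admissible for $x^*$, and let $w(0)$ be any network. Define
\[
\Gamma_1=\min_{\mathcal T}\max_{ij\in\mathcal T}\frac{\log k_i(0)+\log k_j(0)}{r^*-|x_i(0)-x_j(0)|},\qquad
\Gamma_2=\sup_{|\xi|=1}\ \min_{i:\ \xi\cdot(x_i(0)-x^*)>0}\ \frac{\log k_i(0)}{\xi\cdot(x_i(0)-x^*)},
\]
where $\mathcal T$ ranges over spanning trees on $\Lambda$ whose edges have initial length below $r^*$, and $\Gamma_1=0$ if $r^*=\infty$. The initial state can be steered to $x^*$ under either of the following conditions.
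\begin{enumerate}[label=\alph*)]
\item The removal rate satisfies
\begin{equation}\label{eq:threshold}
\cS>M\max\{\Gamma_1,\Gamma_2\}.
\end{equation}
\item For some partition of $\Lambda$, every $y\in(\R^d)^N$ satisfying $\dist(y_i,H_G(0))\le\Delta_G$ for all groups $G$ and all $i\in G$ is admissible for $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} Assume b). The profiles described there form a compact set $Y$. Let $\eps$ be given by Proposition \ref{prop:near} for this set, which we apply with $p=N$ singleton groups and $m=1$. Use the control of Lemma \ref{lem:travel} for the partition in b), with $T_1$ so large that $MNe^{-\cS T_1}/\cS\le\eps$. Stop at a time $T_2>T_1$ with $Ne^{-\cS(T_2-T_1)}\le\eps$. The state is then $\eps$-near a point of $Y$, so it can be steered to $x^*$.

\textbf{Step 2:} We show that a) implies b) for the partition into singletons. The profiles in question satisfy $|y_i-x_i(0)|\le M\log k_i(0)/\cS$. Since $\cS>M\Gamma_1$, every edge of a minimising tree has $|y_i-y_j|<r^*$, so $y$ is connected. Since $\cS>M\Gamma_2$, each unit vector $\xi$ has an $i$ with $\xi\cdot(x_i(0)-x^*)>M\log k_i(0)/\cS$, and then $\xi\cdot(y_i-x^*)>0$. Thus $y$ is admissible.
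\end{proof}

For example, suppose some spanning tree has edges of length at most $r^*-2\delta$, and the initial hull contains the ball of radius $\delta$ about $x^*$. Then it is enough that
\[
\cS>\frac M\delta\,\log\max_ik_i(0).
\]

\begin{remark}
Theorem 3.1 of \cite{ngw} assumes $d=1$ and $\phi=1$ on some interval $[0,R]$. With the opinions in increasing order, it requires
\[
\cS>D(0)\max\bigg\{\max_{i<N}\frac{k_i(0)+k_{i+1}(0)-2}{r^*-|x_{i+1}(0)-x_i(0)|},\ \max_{x_i(0)\ne x^*}\frac{k_i(0)-1}{|x_i(0)-x^*|},\ \frac{4(N-1)}R\bigg\}.
\]
This implies \eqref{eq:threshold}, because $M\le D(0)$, $\log k\le k-1$, and consecutive individuals form a spanning tree. In \eqref{eq:threshold} the third term is absent, and the second involves only the most favourable individual on each side of $x^*$. Our proof uses no result from \cite{ngw}.
\end{remark}

\begin{remark}
Neither $\Gamma_1$ nor $\Gamma_2$ can be multiplied by a constant $\theta<1$ in \eqref{eq:threshold}. For small $\delta$, Proposition \ref{prop:lower}a) with $m=1$ has $\Gamma_2=\log N/\delta$, while $\Gamma_1$ does not depend on $\delta$. Proposition \ref{prop:lower}b) with $x^*=0$ has $\Gamma_1=\log n/\delta$ and $\Gamma_2=0$.

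For general $m$ in Proposition \ref{prop:lower}a), take the two clusters as groups, so that $\Delta_G\le M\log(N/m)/\cS$ for both. Condition b) holds when $\cS>M\log(N/m)/\delta$ and $2\delta<\min\{r_0,r^*-r_0\}$. The critical rate in this example is therefore $(1+o(1))M\log(N/m)/\delta$ as $\delta\to0$, uniformly in $N\ge2m$.
\end{remark}

\subsection{Large populations}\label{sec:large}

The last example suggests comparing degrees with the sizes of like-minded groups. When degrees are small on this scale, $u^-$ can be dispensed with. If $\ell^+=1$, as in the simulations of \cite{ngw}, the control below never lowers any weight.

\begin{theorem}\label{thm:create}
Let $Q_1,\dots,Q_p\subset\R^d$ be compact convex sets of diameter less than $r^*$, such that every profile in $Q_1\times\dots\times Q_p$ is admissible for $x^*$. There is $\kappa>0$ with the following property. Suppose $\Lambda$ is partitioned into groups $G_1,\dots,G_p$ of at least $m$ members each, and that
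\[
x_i(0)\in Q_{g(i)},\qquad k_i(0)\le1+\kappa m\qquad\text{for all }i\in\Lambda.
\]
Then the initial state can be steered to $x^*$ using only $0$ and $u^+$. Neither $\kappa$ nor the steering bounds depend on $N$, $m$ or the initial state.
\end{theorem}

\begin{proof}
Take $\eps$ from Proposition \ref{prop:near} for $Y=\prod_aQ_a$. Let $R_0=\diam\bigcup_aQ_a$, choose $R$ with $\max_a\diam Q_a<R<r^*$, and put $c=\min_{[0,R]}\phi$. Choose $\sigma_1>0$ with $Re^{-c\sigma_1}\le\eps/2$, and write $\zeta=R_0\tau+4\eta R_0\sigma_1$. Fix $\eta\le\min\{\ell^+,\eps\}/2$ so small that
\[
\max_a\diam Q_a+2\zeta\le R,\qquad\zeta+8\eta R_0/c\le\eps/2.
\]
Set $\kappa=\eta^2$ and install the identity matrix at level $\eta$.

Apply Proposition \ref{prop:basic} to \eqref{eq:slow} on each $G_a$, with $\pi$ uniform on $C_a$ and $e=4\eta R_0$. Up to $\sigma_1$ the group stays within $\zeta$ of $Q_a$, so its diameter is at most $R$. Part b) then bounds its diameter at $\sigma_1$ by $\eps/2+8\eta R_0/c$. The mean opinion of $C_a$ stays within $\zeta$ of its value $y_a\in Q_a$ at $t=0$. At $\sigma_1$ we therefore have $|x_i-y_{g(i)}|\le\eps$ and $k_i-1\le2\eta m\le\eps m$. This happens by time $\tau+2\sigma_1/\eta$, and Proposition \ref{prop:near} completes the control.
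\end{proof}

\begin{assumption}\label{ass:mu}
The probability measure $\mu$ has compact support $X\subset\R^d$ with more than one point, and any two points of $X$ are joined by a finite chain in $X$ with steps shorter than $r^*$. For each $N$ the initial opinions lie in $X$, and their empirical measures converge weakly to $\mu$.
\end{assumption}

Independent uniform samples from $[-1,1]$, the initial data simulated in \cite{ngw}, satisfy this almost surely for every $\phi$.

\begin{corollary}\label{cor:large}
Let Assumption \ref{ass:mu} hold, and let $x^*$ be interior to the convex hull of $X$. There are $\cS_0,\kappa_0>0$, depending on $\mu$ and $x^*$, such that the following hold for all large $N$ and every initial network.
\begin{enumerate}[label=\alph*)]
\item If $\cS\ge\cS_0$, the initial state can be steered to $x^*$.
\item If $\max_ik_i(0)\le\kappa_0N$, it can be steered to $x^*$ using only $0$ and $u^+$, with steering bounds independent of $N$.
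\end{enumerate}
\end{corollary}

\begin{proof}
By joining the points of a fine finite net of $X$ with finitely many chains, we find $r<r^*$ such that steps of length at most $r$ suffice in Assumption \ref{ass:mu}. Choose $\rho>0$ such that $r+6\rho<r^*$ and the hull of $X$ contains the closed ball of radius $4\rho$ about $x^*$. Let $z_1,\dots,z_p$ be a maximal $\rho$-separated subset of $X$, and let $Q_a$ be the closed ball of radius $2\rho$ about $z_a$.

Every point of $X$ is within $\rho$ of some $z_a$. So the centres are linked by steps of length at most $r+2\rho$, and each unit vector $\xi$ has a centre with $\xi\cdot(z_a-x^*)\ge3\rho$. It follows that any profile formed by choosing one or more points from each $Q_a$ is admissible.

Group the individuals by their nearest centre. The open balls of radius $\rho/2$ about the centres have positive $\mu$-measure. By weak convergence there is $\beta>0$, determined by these measures, such that $|G_a|\ge\beta N$ for all $a$ and all large $N$. Then \eqref{eq:Delta} gives
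\[
\Delta_{G_a}\le\frac{\diam X}{\cS}\bigg(1+\log\Big(1+\frac{\cS+s^+}{s^+\ell^+\beta}\Big)\bigg),
\]
which is at most $\rho$ once $\cS$ exceeds some $\cS_0$. As $H_{G_a}(0)$ lies within $\rho$ of $z_a$, Theorem \ref{thm:main}b) proves a). Theorem \ref{thm:create} with $m=\lceil\beta N\rceil$ proves b), with $\kappa_0=\kappa\beta$.
\end{proof}

In particular, if the maximum degree is $o(N)$, each interior target is reachable without $u^-$ for large $N$. This fails if $o(N)$ is replaced by any fixed positive multiple of $N$.

\begin{proposition}\label{prop:dense}
Let $d=1$, let Assumption \ref{ass:mu} hold, and put $x_-=\min X$. There is $c_0>0$ such that, for all large $N$, if all initial weights are at least $q\in(0,\ell^+]$ then any consensus is at least $x_-+c_0q/(1+\cS)$. For controls that never use $u^-$, this holds with $\cS=0$.
\end{proposition}

\begin{proof}
Choose $z\in X$ and $h>0$ with $4h<z-x_-<r^*-2h$. For large $N$, the lowest opinion starts in $[x_-,x_-+h]$, and at least $\beta N$ opinions start within $h$ of $z$, for some fixed $\beta>0$. Nobody moves more than $h$ before time $T=h/\diam X\le1$. Until then, the distances from the lowest opinion to these $\beta N$ opinions lie in $[z-x_--4h,\,z-x_-+2h]$, where $\psi$ has a positive minimum $\psi_0$. By \eqref{eq:weights} and $k_i\le N$, the lowest opinion rises at speed at least $\beta\psi_0qe^{-\cS t}$. Since $\int_0^Te^{-\cS t}dt\ge T/(1+\cS)$, we may take $c_0=\beta\psi_0T$.
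\end{proof}

\subsection{Reachable targets}\label{sec:reach}

Condition \eqref{eq:threshold} is optimal in the worst case, but a particular state may allow more. An extreme individual can benefit from keeping an edge that exerts little pull, since that edge raises its degree. For scalar opinions we can account for this exactly to first order in $1/\cS$.

For $i\in\Lambda$ and $\alpha=(\alpha_j)_{j\ne i}$, define
\[
v_i(\alpha)=\frac{\sum_{j\ne i}w_{ij}(0)e^{-\alpha_j}\psi(|x_j(0)-x_i(0)|)}{1+\sum_{j\ne i}w_{ij}(0)e^{-\alpha_j}},\qquad
V_i=\inf\int_0^\infty v_i(\alpha(\sigma))\,d\sigma.
\]
The infimum is over paths with $\alpha(0)=0$ whose components are non-decreasing and $1$-Lipschitz. This problem involves only the initial ties of individual $i$, with all opinions frozen. Taking $\alpha_j(\sigma)=\sigma$ and using \eqref{eq:log} gives $V_i\le M\log k_i(0)$.

\begin{theorem}\label{thm:reach}
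Let $d=1$ and $N\ge2$. Fix an initial state in which $x(0)$ is connected, with unique minimum $x_1(0)$ and unique maximum $x_N(0)$. Put
\[
I(\eps)=\Big[x_1(0)+\frac{V_1+\eps}{\cS},\ x_N(0)-\frac{V_N+\eps}{\cS}\Big].
\]
For every $\eps>0$ and all sufficiently large $\cS$, the state can be steered to every target in $I(\eps)$, and no control gives consensus at a point outside $I(-\eps)$.
\end{theorem}

\begin{proof}
We give the estimates for individual $1$; those for individual $N$ are symmetric.

\textbf{Step 1:} Given a control, let $\alpha_j(\sigma)$ be $\cS$ times the measure of $\{t\in[0,\sigma/\cS]:u_{1j}(t)=u^-\}$. This is one of the paths in the definition of $V_1$. Variation of constants gives $|w_{1j}(\sigma/\cS)-w_{1j}(0)e^{-\alpha_j(\sigma)}|\le s^+\sigma/\cS$, and by this time opinions have moved by at most $M\sigma/\cS$. The velocity is a locally Lipschitz function of the state. So for fixed $A$, uniformly over controls,
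\begin{equation}\label{eq:fast}
x_1(A/\cS)-x_1(0)=\frac1\cS\int_0^Av_1(\alpha(\sigma))\,d\sigma+O(\cS^{-2}).
\end{equation}

\textbf{Step 2:} Let $V^A$ be the infimum of $\int_0^Av_1$ over all paths. It increases with $A$ to a limit $V^\infty\le V_1$. By the Arzel\`a--Ascoli theorem, paths within $1/A$ of the infimum converge locally uniformly along a sequence $A\to\infty$. The limit path has $\int_0^{A'}v_1\le V^\infty$ for every $A'$, so $V^\infty=V_1$.

Fix $A$ with $V^A>V_1-\eps/2$. For large $\cS$, individual $1$ is still the lowest at time $A/\cS$. By \eqref{eq:fast} its opinion then exceeds the left end of $I(-\eps)$, whatever the control. This proves the second claim.

\textbf{Step 3:} Choose a path with $\int_0^\infty v_1<V_1+\eps/3$. Along it, the numerator of $v_1$ is non-increasing and at most $Nv_1$, so it tends to zero. Choose $A$ at which it is below $\eps/3$, using the same $A$ for individual $N$. On $[0,A]$, approximate the path uniformly by a piecewise linear one with slopes $0$ and $1$, closely enough that $\int_0^Av_1<V_1+\eps/3$ and the numerator at $A$ is still below $\eps/3$.

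Set $u_{1j}(t)=0$ when $\cS t\le A$ and $\alpha_j$ has slope $0$ at $\cS t$, and do likewise for individual $N$. Use $u^-$ in all other cases. After time $A/\cS$ every off-diagonal weight decays at rate $\cS$, so each individual travels a total distance of at most $M(A+N)/\cS$. The opinions thus converge to a profile $y$, which is connected when $\cS$ is large. As $k_1\ge1$, individual $1$ travels at most $\eps/(3\cS)+O(\cS^{-2})$ after time $A/\cS$.

Together with \eqref{eq:fast}, this gives $I(\eps)\subset(y_1,y_N)$ for large $\cS$, so $y$ is admissible for every target in $I(\eps)$. With singleton groups, the state eventually comes as near to $y$ as Proposition \ref{prop:near} requires for that target. We then switch to the control it provides.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For admissible initial opinions we have found three regimes. With fixed margins to the boundary of the hull and to the interaction range, a removal rate of order $\log N$ always suffices and is sometimes necessary. For large populations satisfying Assumption \ref{ass:mu} and a fixed interior target, a constant rate suffices. If their degrees are also below a small multiple of $N$, the edge-creating control alone is enough, and it acts for a time independent of $N$.

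The thresholds in Theorem \ref{thm:main} are explicit, but the constant $\kappa$ and the steering bounds come from compactness, and the last switching times come from a fixed point. Quantitative versions and feedback laws remain to be found. We also have no closed form for $V_i$ in general, and for $d\ge2$ we do not claim that connectedness of the initial profile is necessary. Finally, Corollary \ref{cor:large} and Proposition \ref{prop:dense} leave open the exact critical rate for dense networks as $N\to\infty$.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:install}]
Since $-\log(1-r)\le2r$ for $0\le r\le1/2$, we have $t_{ab}\le\tau$. Let $i\in G_a$. A controlled edge has weight $w_{ij}(0)e^{-s^+t}+\ell^+(1-e^{-s^+t})$ until time $t_{ab}$, so $k_i-1\le\eta^2m+\eta m\le2\eta m$ throughout.

After time $\tau$ we can write $w_{ij}=\eta P_{ab}+\tilde w_{ij}$ for $j\in C_b\setminus\{i\}$, and $w_{ij}=\tilde w_{ij}$ for all other $j\ne i$, where $0\le\tilde w_{ij}\le w_{ij}(0)$. In particular $\sum_{j\ne i}\tilde w_{ij}\le\eta^2m$. With $k=1+\eta m$,
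\[
k_i-k=\sum_{j\ne i}\tilde w_{ij}-\eta P_{aa}\mathbf 1_{\{i\in C_a\}}\in[-\eta,\eta^2m].
\]
Thus $|k_i-k|\le\eta k$. As $\eta\le1/2$, it follows that $k/k_i\le2$ and $|k/k_i-1|\le2\eta$.

Let $f_i$ denote the double sum in \eqref{eq:slow}, so that $|f_i|\le D$. Its term with $j=i$, if present, is zero. Hence
\[
\frac{dx_i}{d\sigma}=\frac k{k_i}\Big(f_i+\frac1{\eta m}\sum_{j\ne i}\tilde w_{ij}\Psi(x_j-x_i)\Big).
\]
The second term in the bracket has norm at most $\eta D$, so the right-hand side differs from $f_i$ by at most $4\eta D$.
\end{proof}

\begin{lemma}\label{lem:moves}
Finitely many moves take any profile admissible for $x^*$ to an admissible profile of diameter less than $r^*$.
\end{lemma}

\begin{proof}
We may assume $r^*<\infty$. Let $y$ be admissible, and write $x^*=\sum_a\lambda_ay_a$ with $\lambda_a>0$ and $\sum_a\lambda_a=1$. Fix a spanning tree $\mathcal T$ whose edges have length below $r^*$ in $y$, and set
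\[
\mathcal E(z)=\sum_{ab\in\mathcal T}|z_a-z_b|^q,
\]
with $q>2$ so large that $\mathcal E(y)<(r^*)^q$. Whenever $\mathcal E(z)\le\mathcal E(y)$, all tree edges have length below $r^*$ in $z$.

For $ab\in\mathcal T$, let $U^{ab}(z)$ have $a$-component $(z_b-z_a)/\lambda_a$, $b$-component $(z_a-z_b)/\lambda_b$, and all other components zero. An \emph{exchange} replaces $z$ by $z+hU^{ab}(z)$, where $h>0$ and $h/\lambda_a+h/\lambda_b<1$. When $|z_a-z_b|<r^*$, it consists of two moves: first $a$ towards $b$ with $\theta=h/\lambda_a$, and then $b$ towards $a$ with $\theta=(h/\lambda_b)/(1-h/\lambda_a)<1$. An exchange preserves $\sum_a\lambda_az_a$. It also preserves the affine span, since two distinct points remain distinct and on the same line. So it keeps $x^*$ in the interior of the hull.

Let $\mathcal Z$ consist of the profiles obtained from $y$ by finitely many exchanges, none of which increases $\mathcal E$. These profiles are admissible, are reached by moves, and form a bounded set. Since $\diam z\le(p-1)\mathcal E(z)^{1/q}$, it suffices to show that $\mathcal E_0=\inf_{\mathcal Z}\mathcal E$ is zero.

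Suppose $\mathcal E_0>0$, and let $z$ be the limit of a convergent minimising sequence $z^n\in\mathcal Z$. By homogeneity $z\cdot\nabla\mathcal E(z)=q\mathcal E_0$, so $\nabla\mathcal E(z)\ne0$. For each $a$, the $a$-component of $\sum_{bb'\in\mathcal T}q|z_b-z_{b'}|^{q-2}U^{bb'}(z)$ is $-\nabla_a\mathcal E(z)/\lambda_a$. Therefore
\[
\sum_{ab\in\mathcal T}q|z_a-z_b|^{q-2}\,\nabla\mathcal E(z)\cdot U^{ab}(z)=-\sum_a\frac{|\nabla_a\mathcal E(z)|^2}{\lambda_a}<0.
\]
Some edge $ab$ and some small $h$ thus satisfy $\mathcal E(z+hU^{ab}(z))<\mathcal E_0$. By continuity, for large $n$ the same exchange takes $z^n$ to a profile of energy below $\mathcal E_0\le\mathcal E(z^n)$. That profile belongs to $\mathcal Z$, contradicting the definition of $\mathcal E_0$.
\end{proof}

\end{document}
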